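# The threshold of entropy growth for generalized relativistic billiards in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a relativistic gas in a ball of diameter $l$, whose wall reflects particles as if it moved with a 1-periodic velocity $V(t)$. The Gibbs entropy of fast particles released near the centre is known to grow linearly if the mean value $I$ of $\log\frac{1+V}{1-V}$ is positive and $l$ is not a fraction with a small denominator. We determine how far this result extends.

For every smooth $V$ and every $l$, we give an explicit necessary and sufficient condition for the existence of a gas with bounded initial energy and unbounded entropy, and we find the optimal growth rate. The main case is $I=0$. Here the energy of every particle stays bounded for every irrational diameter, with no Diophantine condition, although the limit dynamics at infinite energy may have dense orbits. For a harmonic wall, the condition holds exactly when $l$ is a rational number with odd denominator. We also construct gases with a thermal tail in which every particle has bounded energy, while the entropy exceeds any prescribed function $o(t)$ along a sequence of times.

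**Key words:** generalized billiard, nonequilibrium gas, Gibbs entropy, invariant curves

## 1. Introduction

The question whether a vibrating wall can heat a gas without limit originates with Fermi and Ulam. For Newtonian particles between parallel walls, or in a breathing circle, a sufficiently regular periodic motion cannot do so, because invariant curves confine the velocity [1], [2]. Pustyl'nikov [3] discovered that relativistic particles can be accelerated without bound. This effect underlies the theory of generalized billiards [4]–[6], in which the wall stays in place but reflects a particle as a moving wall would.

The result closest to ours is due to Pustyl'nikov and Deryabin [7, Theorem 6.2]; the parallelepiped was treated earlier in [4]. Let the container be a ball of diameter $l$, and let the boundary action velocity $V(t)$ be a function of time only, with period 1. Put

$$a(t)=\log\frac{1+V(t)}{1-V(t)},\qquad I=\int_0^1a(t)\,dt .$$

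They prove that the Gibbs entropy grows at least linearly if $I>0$, the diameter is not a fraction with a small denominator, and the particles start near the centre with speeds close to that of light. This gives no information when $I=0$. That case contains the harmonic action $V=\varepsilon\cos2\pi t$ and every odd function $V$.

The answer at $I=0$ cannot be read off from the limit of infinite energy, on which the proof in [7] rests. In this limit the collision time $t$ and the logarithm $u$ of the energy change by the rule

$$(t,u)\mapsto(t+l,\ u+a(t)). \tag{1}$$

Let $l$ be irrational and $I=0$. By the Gottschalk–Hedlund theorem [8], the mapping (1) has a dense orbit on the cylinder, unless $a(t)=h(t+l)-h(t)$ for a continuous periodic $h$. For suitable Liouville diameters there is no such $h$, even for the harmonic action. One might therefore expect slow but unlimited acceleration.

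We prove that it never occurs. If $V\in C^r$ with $r>3$, $I=0$, and $l$ is any irrational number, then the billiard has invariant curves at arbitrarily high energies (Theorem 3.1). Herman's theorem on the accumulation of invariant curves [9] requires a Diophantine rotation number. Ortega's averaged small twist theorem [10] allows any irrational rotation number, but requires a mapping close to a rigid rotation, which here means solving the equation for $h$. Neither covers our situation.

Theorem 3.1 is the main step to a criterion valid for all diameters. Put

$$S_na(t)=\sum_{i=0}^{n-1}a(t+il),\qquad
I_l=\begin{cases}I,& l\text{ irrational},\\[2pt] \frac1q\max_t S_qa(t),& l=p/q\text{ in lowest terms}.\end{cases} \tag{2}$$

For $V\in C^\infty$, a gas with bounded initial energy and unbounded entropy exists if and only if $I_l>0$. The supremum of the growth rates is then $I_l/l$ (Theorem 4.1). In particular, for irrational diameters the integral condition of [7] cannot be weakened. For the harmonic action we compute the rate in closed form (Theorem 5.1).

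The assumption of bounded initial energy is essential. For a gas with a thermal tail, $I=0$ and irrational $l$, the entropy is $o(t)$, and we show by examples that no better estimate holds (Theorem 5.2).

The proof of Theorem 3.1 uses renormalization of commuting pairs, an idea we take from [11] and [12]. Katok and Krikorian [13] apply an invariant curve theorem to a renormalized mapping near a separatrix. The point specific to our problem is that the contributions of individual collisions to the twist may differ by arbitrarily large factors, but they have one sign and are nearly constant on the renormalization interval.

## 2. Collision mapping and Gibbs entropy

The particle mass and the speed of light equal 1. We assume $V\in C^1$ and $|V|<1$, with the positive direction pointing into the ball. For functions, $\|\cdot\|$ is the maximum norm.

As in [7], a state is described by the point $\gamma$ of the last collision, the distance $\Delta$ travelled from it, and the components $p_\nu>0$, $p_\tau$ of the momentum $\mathbf p$ at $\gamma$. The energy is $E=\sqrt{1+|\mathbf p|^2}$, and the velocity is $v=\mathbf p/E$. We introduce the normal rapidity $u=\operatorname{artanh}v_\nu$. Then

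$$E=m\cosh u,\qquad p_\nu=m\sinh u,\qquad m=\sqrt{1+|p_\tau|^2}. \tag{3}$$

Both $m$ and $u$ have the same values at the two ends of a chord. A collision preserves $p_\tau$ and reverses the normal rapidity in the rest frame of the wall. Since rapidities add, it replaces $u$ by $u+2\operatorname{artanh}V=u+a$. This is the reflection law [7, (10)]. In particular, $m$ is a first integral.

A chord has length $lp_\nu/|\mathbf p|$, so the flight time is

$$T(u)=\frac{l\,p_\nu E}{|\mathbf p|^2}=\frac{l\sinh2u}{\cosh2u+\beta},\qquad \beta=1-\frac2{m^2}.$$

We let $\beta$ range over the closed interval $[-1,1]$. Then $l\tanh u\le T\le l\coth u$, and

$$T-l=-\frac{2l\,y(\beta+y)}{1+2\beta y+y^2},\qquad y=e^{-2u}. \tag{4}$$

The collision time and the incoming rapidity are transformed by the mapping

$$F(t,u)=(t',u'),\qquad u'=u+a(t),\quad t'=t+T(u'). \tag{5}$$

If $u+a(t)\le0$, the reflection law does not return the particle to the ball. We stop a trajectory at such a collision, and also if its collision times accumulate. Neither happens while $u\ge1$.

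Let $d\mu=|v|^{-1}d\gamma\,d\Delta\,dp_\nu\,dp_\tau$ be the measure used in [7]. By a *gas* we mean a probability density $\psi$ with respect to $\mu$ at $t=0$, such that $\psi\log\psi$ is integrable and almost none of its trajectories is stopped. Let $\psi_t$ be the transported density. The Gibbs entropy is

$$H(t)=-\int\psi_t\log\psi_t\,d\mu .$$

The following is an exact form of the asymptotic Jacobian computation in [7, Proposition 5.1].

**Proposition 2.1.** *The shift along trajectories preserves the measure $d\mu/E$ wherever it is defined. For every gas,*

$$H(t)-H(0)=\int\log\frac{E(t)}{E(0)}\;\psi\,d\mu, \tag{6}$$

*where $E(t)$ is regarded as a function of the initial state.*

**Proof.** Let $s=\Delta/|v|$ be the time since the last collision. By (3), $d\mu/E=d\gamma\,dp_\tau\,du\,ds$. A shift from time $t_0$ to time $t_1$ through one collision is a composition of four mappings:

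1. $s$ is replaced by the collision time $t_*=t_0-s+T(u)$;
2. $(\gamma,p_\tau)$ is moved along a great circle through an angle depending only on $u$ and $|p_\tau|$;
3. $u$ is replaced by $u+a(t_*)$;
4. $t_*$ is replaced by $t_1-t_*$.

Each preserves the product measure. For the second, this holds because on each level set of $u$ and $|p_\tau|$ it is a shift along the geodesic flow of the sphere. Hence $E\psi_t$ is constant along trajectories, which gives (6). □

**Remark.** The entropy with respect to the phase volume $|v|\,d\mu$, also considered in [7], differs from $H$ by the mean of $\log|v|$. The difference is bounded for a gas whose trajectories stay in the region $u\ge1$.

## 3. Invariant curves at high energies

In this section $I=0$. We multiply $T-l$ by a smooth cut-off function of $u$, equal to 0 for $u\le1/2$ and to 1 for $u\ge1$. Then $F$ is a diffeomorphism of the plane commuting with $D(t,u)=(t+1,u)$, and it describes the billiard whenever $u'\ge1$. Moreover,

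$$F^*(u\,dt)-u\,dt=a(t)\,dt+u'\,dT(u')=dR,\qquad R\circ D=R. \tag{7}$$

We call an interval $[U,U']$ a *barrier* if no orbit of $F$ meets both $\{u\le U\}$ and $\{u\ge U'\}$. A noncontractible invariant closed curve in the part $U<u<U'$ of the cylinder provides a barrier, even if the curve is not simple. Indeed, the two ends of the cylinder lie in different components of its complement, and $F$ preserves each of these two components.

**Theorem 3.1.** *Let $V\in C^r$, $r>3$, let $I=0$, and let $l_0>0$ be irrational. For every $U$ there are $U'>U$ and a neighbourhood $\Lambda$ of $l_0$, such that $[U,U']$ is a barrier for all $l\in\Lambda$ and all $\beta\in[-1,1]$.*

We use two classical theorems. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $J$ be a compact interval. Let $f:\mathbb T\times J\to\mathbb T\times\mathbb R$ be an embedding with the *intersection property*: every noncontractible simple closed curve meets its image.

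**(A)** (Herman [14], see also Rüssmann [15].) Let $r'>3$, and let $\omega\in\operatorname{int}J$ be an irrational number with bounded partial quotients. If $f$ is sufficiently $C^{r'}$-close to $(X,Y)\mapsto(X+Y,Y)$, then it has an invariant continuous graph on which its lift is topologically conjugate to the translation by $\omega$.

**(B)** (Moser's small twist theorem [16], see also [10].) There are $N$ and $\epsilon_0>0$, depending only on $J$, with the following property. If $f$ is smooth and
$$f(X,Y)=(X+\alpha+\eta Y+\eta f_1,\ Y+\eta f_2),$$
where $\alpha\in\mathbb R$, $0<|\eta|\le1$ and $\|f_1\|_{C^N}+\|f_2\|_{C^N}<\epsilon_0$, then $f$ has a noncontractible invariant closed curve.

We may assume $3<r<4$. Fix $l=l_0$ and $\beta$. By (4), for large $u$,

$$T(u)-l=c\,e^{-\lambda u}\,\tau(e^{-\lambda u}),$$

where $\tau$ is analytic near 0 and $\tau(0)=1$. Here $(\lambda,c)=(2,-2l\beta)$ if $\beta\neq0$, and $(\lambda,c)=(4,-2l)$ if $\beta=0$. In both cases $c\ne0$.

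Let $p/q$ and $P/Q$, $q<Q$, be consecutive convergents of $l$. Put $\delta=ql-p$ and $\delta'=Ql-P$. Then

$$|qP-pQ|=1,\qquad |\delta|<1/Q,\qquad -1<\delta'/\delta<0 .$$

The sign of $\delta$ alternates, and we keep only the pairs with $c\delta<0$. Put $s_i=S_ia(0)$, and define a height $\bar u$ by

$$\sum_{i=1}^Qw_i=-1,\qquad w_i=c\,\delta^{-1}e^{-\lambda(\bar u+s_i)}<0. \tag{8}$$

Since $|w_i|\le1$, we have

$$\min_{1\le i\le Q}(\bar u+s_i)\ge\lambda^{-1}\log|c/\delta|\to\infty\qquad(Q\to\infty), \tag{9}$$

however large the oscillation of the sums $s_i$ may be.

Consider the commuting mappings

$$G_1=D^{-p}F^q,\qquad G_2=D^{-P}F^Q$$

in the coordinates $x=t/\delta$, $z=u-\bar u$.

**Lemma 3.2.** *There are $\kappa,\theta\in[0,1]$ such that, along a subsequence of the convergents,*

$$G_1\to(x+1-\kappa e^{-\lambda z},\ z),\qquad G_2\to(x-\theta-e^{-\lambda z},\ z).$$

*On every compact set these mappings are bounded in $C^r$ and converge in $C^{r'}$ for all $r'<r$.*

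**Proof.** We first note that

$$s_q\to0,\qquad s_Q\to0,\qquad \max_{i\le Q}|b_i|\to0,\quad\text{where } b_i=\delta\,S_ia'(0). \tag{10}$$

For the first two limits, write $a$ as a trigonometric polynomial of mean zero plus a function of mean zero and small variation. The sums of the polynomial at the times $q,Q$ tend to zero. Those of the remainder are bounded by its variation, by the Denjoy–Koksma inequality. The third limit follows from $|\delta|<1/Q$ and the relation $S_ia'(0)=o(i)$, which holds by unique ergodicity.

Write an orbit of $F$ as $t_i=il+\delta x_i$, $u_i=\bar u+s_i+z_i$. For $0\le i<Q$ we get

$$\begin{aligned}
z_{i+1}&=z_i+a(il+\delta x_i)-a(il),\\
x_{i+1}&=x_i+w_{i+1}e^{-\lambda z_{i+1}}\,\tau\!\left(c^{-1}\delta\,w_{i+1}e^{-\lambda z_{i+1}}\right).
\end{aligned} \tag{11}$$

Let $(x_0,z_0)$ range over a fixed disc. Suppose that $j<Q$ and $|z_i-z_0|\le1$ for all $i\le j$. By (8) and (11), the sum $\sum_{i=1}^j|x_i-x_{i-1}|$ is bounded by a constant independent of $j$ and $Q$. Taylor's formula and summation by parts give

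$$\begin{aligned}
z_{j+1}-z_0&=\sum_{i=0}^j(b_{i+1}-b_i)x_i+O(Q\delta^2)\\
&=b_{j+1}x_j-\sum_{i=1}^jb_i(x_i-x_{i-1})+O(|\delta|).
\end{aligned}$$

By (10) this is $o(1)$, uniformly in $j$. For large $Q$ the supposition therefore holds by induction, and

$$z_j=z_0+o(1),\qquad x_j=x_0+e^{-\lambda z_0}\sum_{i=1}^jw_i+o(1),\qquad 0\le j\le Q. \tag{12}$$

Now

$$G_1(x_0,z_0)=(1+x_q,\ s_q+z_q),\qquad G_2(x_0,z_0)=(\delta'/\delta+x_Q,\ s_Q+z_Q).$$

Choose a subsequence along which $\sum_{i=1}^qw_i\to-\kappa$ and $\delta'/\delta\to-\theta$. This gives uniform convergence to the stated limits.

By (12), all the points $(x_j,z_j)$ lie in one larger disc. On that disc the step (11) differs from the identity by $O(|\delta|+|w_{i+1}|)$ in $C^r$. These bounds have sum $O(1)$. The chain rule and the discrete Gronwall inequality, applied in turn to the derivatives of orders 1, 2, 3 and to the Hölder seminorm, bound the compositions in $C^r$. Interpolation gives convergence in $C^{r'}$. □

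**Proof of Theorem 3.1.** Fix $r'\in(3,r)$. Every convergence below is uniform with a bound in $C^r$, and hence holds in $C^{r'}$.

*Step 1: an annulus mapping.* Put $Z=e^{-\lambda z}$. In the strip $1/4<Z<1/2$ introduce

$$X=\frac{x}{1-\kappa Z},\qquad Y=-\frac{\theta+Z}{1-\kappa Z}.$$

These are coordinates, because $dY/dZ=-(1+\kappa\theta)/(1-\kappa Z)^2\ne0$. The variable $Y$ ranges over an open subinterval of $(-3,0)$. In it we fix compact intervals $J\subset\operatorname{int}J'$ and a number $\omega\in\operatorname{int}J$ as in (A). By Lemma 3.2,

$$G_1\to\sigma,\quad\text{where }\sigma(X,Y)=(X+1,Y),\qquad G_2\to(X+Y,Y).$$

Take a smooth function $\zeta(X)$, equal to 0 for $X\le1/3$ and to 1 for $X\ge2/3$. On $[-1/3,4/3]\times J'$ put

$$\Phi=\mathrm{id}+\zeta\cdot(G_1\sigma^{-1}-\mathrm{id}).$$

Then $\Phi\sigma=G_1\Phi$ for $|X|\le1/3$. We extend $\Phi$ to $[-20,20]\times J'$ by this relation. Since $\Phi\to\mathrm{id}$, it is an embedding for large $Q$.

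The mapping $f=\Phi^{-1}G_2\Phi$ is defined on $[-10,10]\times J$ and commutes with $\sigma$. It induces an embedding of $\mathbb T\times J$, which tends to $(X+Y,Y)$ in $C^{r'}$.

*Step 2: the intersection property.* Use the chart $\Phi$ to pull back the form $u\,dt$ and the functions $\sum_{i<q}R\circ F^i$ and $\sum_{i<Q}R\circ F^i$. Denote the results by $\Theta$, $R_1$ and $R_2$. By (7),

$$\sigma^*\Theta-\Theta=dR_1,\qquad f^*\Theta-\Theta=dR_2,\qquad R_1+R_2\circ\sigma=R_2+R_1\circ f .$$

The last equality holds because both sides represent $\sum_{i<q+Q}R\circ F^i$. Thus $d\Theta$ descends to an $f$-invariant area form on the annulus.

Let $e_1$ be a horizontal segment from a point $o$ to $\sigma o$, and let $e_2$ be the segment from $o$ to $fo$. By Stokes' formula, the signed area between the circle $e_1$ and its image is

$$\int_{e_1+\sigma e_2-fe_1-e_2}\Theta=R_1(fo)-R_1(o)-R_2(\sigma o)+R_2(o)=0 .$$

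As $f$ preserves area, the same is true for every noncontractible simple closed curve. Such a curve must therefore meet its image.

*Step 3: an invariant curve of $F$.* For large $Q$, theorem (A) gives an invariant graph of $f$. Parametrize its lift by $K(\xi)$, so that $K(0)$ has $X=0$ and

$$K(\xi+1)=\sigma K(\xi),\qquad K(\xi+\omega)=fK(\xi).$$

For $|\xi|\le4$, let $k(\xi)$ be the point $\Phi K(\xi)$ written in the coordinates $(t,u)$. Then

$$G_1k(\xi)=k(\xi+1),\qquad G_2k(\xi)=k(\xi+\omega) \tag{13}$$

wherever both sides are defined. Extend $k$ continuously to $\mathbb R$ by the first relation. The second persists, because $G_1$ and $G_2$ commute.

Since $|qP-pQ|=1$, both $F$ and $D$ are products of powers of $G_1$ and $G_2$. Hence

$$Fk(\xi)=k(\xi+\xi_F),\qquad Dk(\xi)=k(\xi+\xi_D),$$

where $\xi_F,\xi_D$ generate the group $\mathbb Z+\omega\mathbb Z$. In particular, they are rationally independent. So $k$ projects to a noncontractible $F$-invariant closed curve on the cylinder, and every forward orbit on this curve is dense in it.

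It remains to locate the curve. Let $\xi\in[\omega,1)$. If $\xi<0$, then $\xi+1\in[\omega,1)$. If $\xi\ge0$, then $\xi+\omega\in[\omega,1)$. By (13), on the cylinder every point of the arc $k([\omega,1))$ returns to this arc after $q$ or $Q$ steps. The whole curve therefore lies in the union of the first $Q$ images of the closed arc. In the coordinates $(x,z)$ this arc lies in a fixed compact set. By (9) and (12), the curve lies in $\{u>U\}$ once $Q$ is large.

*Step 4: the parameters.* Now fix $p,q,P,Q$ and the coordinates $X,Y$, and vary $(l,\beta)$. The mappings $F,\dots,F^Q$, $\Phi$ and $f$ depend continuously on $(l,\beta)$ in $C^{r'}$ on compact sets. Steps 2 and 3 thus apply throughout a neighbourhood of the original pair, and give curves in one bounded strip above $U$.

Finitely many such neighbourhoods cover $\{l_0\}\times[-1,1]$. We take for $U'$ the largest of the corresponding upper bounds. □

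When the equation $a(t)=h(t+l)-h(t)$ can be solved for an arithmetic reason, ordinary averaging, as in [10], gives barriers of bounded width.

**Proposition 3.3.** *Let $V\in C^\infty$. Suppose that $l$ is Diophantine and $I=0$, or that $l=p/q$ in lowest terms and $S_qa\equiv0$. Then there is $C$ such that $[U,U+C]$ is a barrier for all $U\ge0$ and all $\beta\in[-1,1]$.*

**Proof.** In both cases, every smooth periodic function $w$ can be written as

$$w(t)=W(t)+\varphi(t+l)-\varphi(t), \tag{14}$$

where $\varphi$ is smooth and periodic, and $W(t)=W(t+l)$ is the average of $w$ along the orbit of the rotation. For $w=a$ this average vanishes, so $a(t)=h(t+l)-h(t)$ with smooth $h$.

Fix a small $\epsilon>0$. Consider a height $\bar u$ such that $\bar y=e^{-2\bar u}\le\epsilon$, and either $\bar y\le\epsilon|\beta|$ or $|\beta|\le\epsilon\bar y$. For each $\beta$, the last requirement excludes only an interval of heights of length at most $\log(1/\epsilon)$. For bounded $u-\bar u$, formula (4) gives

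$$T-l=c\,e^{-\lambda u}(1+O(\epsilon)),$$

with $(\lambda,c)=(2,-2l\beta)$ in the first case and $(4,-2l)$ in the second. Here and below the estimates hold in each $C^N$, uniformly in $\beta$ and $\bar u$.

Put $\eta=ce^{-\lambda\bar u}$, $Z=e^{-\lambda(u-\bar u-h(t))}$ and $w(t)=e^{-\lambda h(t+l)}$. Then $0<|\eta|=O(\epsilon)$, and $F$ takes the form

$$(t,Z)\mapsto\big(t+l+\eta\,w(t)Z,\ \ Z-\eta\,w'(t)Z^2\big)+O(\epsilon|\eta|).$$

Apply (14) to this $w$, and note that $W>0$. In the variables

$$X=t-\eta\varphi(t)Z,\qquad Y=W(X)\big(Z+\eta\varphi'(t)Z^2\big),$$

direct substitution gives $(X,Y)\mapsto(X+l+\eta Y,\ Y)+O(\epsilon|\eta|)$.

The intersection property follows from (7). For small $\epsilon$, theorem (B) gives an invariant curve in $1\le Y\le2$, and hence at a bounded distance from the height $\bar u$. Since the admissible heights have uniformly bounded gaps, the proposition follows. □

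## 4. Necessary and sufficient condition for entropy growth

Recall the number $I_l$ defined in (2). We always have $I_l\ge I$, and $M^{-1}\max S_Ma\to I_l$ as $M\to\infty$.

**Theorem 4.1.** *Let $V\in C^\infty$ and $l>0$.*

*(a) Suppose $I_l\le0$. For every $U$ there is $C$ such that each trajectory with $u(0)\le U$ satisfies*
$$C^{-1}\le E(t)/E(0)\le C$$
*for all $t\ge0$ at which it is defined. Every gas concentrated on $\{u\le U\}$ satisfies $|H(t)-H(0)|\le\log C$. If $I_l=I=0$, there is also $u_*$ such that no trajectory with $u(0)\ge u_*$ is stopped.*

*(b) Suppose $I_l>0$. Every gas satisfies $\limsup_{t\to\infty}H(t)/t\le I_l/l$. For every $\epsilon>0$ there is a nonempty open set of states whose trajectories are never stopped, such that every gas concentrated on it satisfies*
$$\liminf_{t\to\infty}H(t)/t\ge I_l/l-\epsilon .$$
*If $l$ is irrational, there is $u_*$ such that no trajectory with $u(0)\ge u_*$ is stopped, and $H(t)/t\to I/l$ for every gas concentrated on $\{u\ge u_*\}$.*

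**Remarks.** 1. By (3), a bound on the initial energy implies a bound on $u(0)$. So the theorem gives the criterion stated in the introduction.

2. For irrational $l$ the proof needs only $V\in C^r$, $r>3$. We do not claim that this smoothness is optimal.

3. The acceleration mechanism in (b) is that of [3], [4] and [7]. We include the argument to identify the rate. The main assertion is (a).

**Proof.** For fixed $M$ and large $u_0$, formulas (4) and (5) give, uniformly in $t_0$ and $\beta$,

$$u_M=u_0+S_Ma(t_0)+O(e^{-2u_0}),\qquad t_M=t_0+Ml+O(e^{-2u_0}). \tag{15}$$

(a) We may take $U\ge1$. It suffices to find $U'$, independent of $\beta$, such that $u(t)\le U'$. Indeed, (3) then gives $1/\cosh U\le E(t)/E(0)\le\cosh U'$, and (6) gives the entropy bound.

If $I_l<0$, choose $M$ with $\max S_Ma<0$. By (15), each block of $M$ collisions that starts high enough lowers $u$. Since one collision changes $u$ by at most $\|a\|$, the bound follows.

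If $I_l=I=0$, then either $l$ is irrational, or $l=p/q$ and $S_qa\equiv0$. Theorem 3.1 or Proposition 3.3 gives a barrier $[U,U']$ common to all $\beta$. During an excursion above $U$ the trajectory follows $F$, so it cannot reach $U'$. In the same way, a barrier $[1,u_*]$ keeps every trajectory with $u(0)\ge u_*$ in the region $u>1$.

In the remaining case $l=p/q$ and $S_qa\le0$, with $S_qa<0$ on some closed arc $A$. Fix $B>2q\|a'\|+(q+2)\|a\|$, a small $\epsilon>0$ and $\beta_0\in[-1,1]$. By (4), there is $U_1>U$ such that, for all $\beta$ near $\beta_0$, the function $T-l$ has constant sign on $[U_1,U_1+B]$ and satisfies $|T-l|<\epsilon$ there.

Consider an orbit segment inside this strip. The phases $\vartheta_j=t_{jq}-jp$ move monotonically, in steps smaller than $q\epsilon$. Since $T-l$ has constant sign, $|t_{jq+i}-t_{jq}-il|\le|\vartheta_{j+1}-\vartheta_j|$ for $0\le i\le q$. Hence

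$$u_{(j+1)q}-u_{jq}\le S_qa(\vartheta_j)+q\|a'\|\,|\vartheta_{j+1}-\vartheta_j| .$$

If the phases travel a total distance $L$, they cross $A$ completely at least $L-2$ times. Each crossing takes at least $|A|/(q\epsilon)-1$ steps. For small $\epsilon$ it therefore contributes at most $-q\|a'\|$ to $\sum_jS_qa(\vartheta_j)$, and the other terms of this sum are nonpositive.

The complete blocks thus raise $u$ by at most $2q\|a'\|$ in total, and the last incomplete block by at most $q\|a\|$. To cross the strip upwards, an orbit would need a segment inside it with a gain of at least $B-2\|a\|$. This is impossible. A finite covering of the interval of $\beta$ gives $U'$.

(b) Given a small $\epsilon>0$, use (15) to choose $M$ and $U$ such that a block of $M$ collisions starting above $U$ raises $u$ by at most $M(I_l+\epsilon)$ and lasts at least $M(l-\epsilon)$. Count blocks from the last visit below $U$, or from $t=0$ if there is none. This gives

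$$u(t)-u(0)\le\frac{I_l+\epsilon}{l-\epsilon}\,t+C_\epsilon$$

on every trajectory. The function $\log\cosh u$ is increasing and 1-Lipschitz for $u>0$, so (6) gives the upper bound for $H$.

Let $l$ be irrational. Choose $M$ with $\min S_Ma>MI/2$. By (15), above some level each block raises $u$ by at least $MI/4$. Hence, for large $u_*$, all trajectories with $u(0)\ge u_*$ stay in $u\ge1$ and have $u\to\infty$. Applying (15) with arbitrarily large $M$, we get $u_n/n\to I$ and $t_n/n\to l$.

On any trajectory that stays in $u\ge1$, the flight times are at least $l\tanh1$, and so

$$\left|\log\frac{E(t)}{E(0)}\right|\le\|a\|\left(1+\frac{t}{l\tanh1}\right). \tag{16}$$

Dominated convergence in (6) now gives $H(t)/t\to I/l$.

Finally, let $l=p/q$ and $0<2\epsilon<I_l$. Choose an open interval $A\subset(0,\infty)$ on which $S_qa>q(I_l-\epsilon)$. Let $t_0$ lie in its middle third, and let $u_0$ be large. Induction on $j$, using (15) with $M=q$, gives

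$$u_{jq}\ge u_0+jq(I_l-2\epsilon),\qquad |t_{jq}-jp-t_0|\le C\sum_{i<j}e^{-2u_{iq}}<|A|/3 .$$

These trajectories stay in $u\ge1$ and satisfy $\liminf t^{-1}\log E(t)\ge(I_l-2\epsilon)/l$. For large $u_0$ they can be followed back to $t=0$ within $u\ge1$, and their initial states contain a nonempty open set. Formulas (6) and (16) and Fatou's lemma give the lower bound for $H$. Since $\epsilon$ is arbitrary, this proves (b). □

## 5. Harmonic action and gases with a thermal tail

Let $I=0$ and $l=p/q$ in lowest terms. The function $S_qa/q$ has mean zero and consists of those harmonics of $a$ whose indices are divisible by $q$. Thus $I_l>0$ exactly when at least one such harmonic is present.

**Theorem 5.1.** *Let $V(t)=\varepsilon\cos2\pi t$, where $\varepsilon=2\rho/(1+\rho^2)$ and $0<\rho<1$. If $l=p/q$ in lowest terms and $q$ is odd, then*

$$\sup_{\text{gases}}\ \liminf_{t\to\infty}\frac{H(t)}t=\frac4p\operatorname{artanh}\rho^{\,q}.$$

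*For every other diameter, each trajectory has bounded energy, and each gas with bounded initial energy has bounded entropy.*

**Proof.** We have

$$a(t)=\log\frac{1+2\rho\cos2\pi t+\rho^2}{1-2\rho\cos2\pi t+\rho^2}=4\sum_{n\ge1\text{ odd}}\frac{\rho^n}{n}\cos2\pi nt .$$

So $I=0$, and $S_qa\equiv0$ for even $q$. For odd $q$,

$$S_qa(t)=4\sum_{n\ge1\text{ odd}}\frac{\rho^{qn}}n\cos2\pi qnt,\qquad \max S_qa=4\operatorname{artanh}\rho^{\,q}.$$

Theorem 4.1 gives both assertions. □

We now allow unbounded initial energies. For a level $u_*$, consider the truncated thermal density

$$\psi=\mathrm{const}\cdot e^{-E}\ \text{ for }u\ge u_*,\qquad\psi=0\ \text{ for }u<u_* . \tag{17}$$

It has finite entropy, and all moments of its energy are finite. The next theorem applies, in particular, to the harmonic action.

**Theorem 5.2.** *Let $V\in C^\infty$ and $I=0$, and suppose that $a$ is not a trigonometric polynomial. For every irrational $l_0>0$ there are an open interval $\Lambda\ni l_0$ and a level $u_*$, such that (17) is a gas for all $l\in\Lambda$ and has the following properties.*

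*(a) For a dense set of rational $l\in\Lambda$, one has $\liminf_{t\to\infty}H(t)/t>0$.*

*(b) For every Diophantine $l\in\Lambda$, the entropy is bounded.*

*(c) For every irrational $l\in\Lambda$, each particle has bounded energy, and $H(t)=o(t)$.*

*(d) For every positive function $\chi(t)=o(t)$, there is a dense $G_\delta$ set of irrational $l\in\Lambda$ for which*
$$\limsup_{t\to\infty}\frac{H(t)-H(0)}{\chi(t)}=+\infty .$$

**Proof.** By Theorem 3.1, choose a bounded interval $\Lambda$, bounded away from zero, and a level $u_*$ such that $[1,u_*]$ is a barrier for all $l\in\Lambda$ and all $\beta$. The trajectories of (17) then stay in $u>1$. They are never stopped and satisfy (16).

(a) There are arbitrarily large $q$ for which the Fourier coefficient $\hat a(q)$ is nonzero. For such $q$, every diameter $p/q$, reducible or not, has $I_l>0$. These diameters are dense.

For each of them, the proof of Theorem 4.1(b) gives an open subset of $\{u\ge u_*\}$ on which $\liminf t^{-1}\log E(t)>0$. This subset has positive probability. On all other trajectories $\log E(t)\ge0$, and $\log E(0)$ is integrable. Formula (6) and Fatou's lemma give (a).

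(b) By Proposition 3.3, $|u(t)-u(0)|\le C$ on all trajectories of the gas. By (3) and (6), $|H(t)-H(0)|\le C$.

(c) Each trajectory has bounded energy by Theorem 4.1(a). Formulas (6) and (16) and dominated convergence give $H(t)=o(t)$.

(d) Put $\mathcal H(l,t)=H(t)-H(0)$. We claim that $\mathcal H(l,t)$ is continuous in $l$ for each fixed $t$.

Place the centre of the ball at the origin. In the variables $\gamma/l$, $\Delta/l$, $\mathbf p$, the distribution (17) does not depend on $l$. For a given $l$, almost no trajectory has a collision exactly at time $t$, by Proposition 2.1. For every other initial state, $E(t)$ is continuous at this value of $l$, because only finitely many collisions are involved. The bound (16) allows us to pass to the limit in (6), which proves the claim.

Consequently, the sets

$$\Lambda_n=\{\,l\in\Lambda:\ \mathcal H(l,t)>n\chi(t)\ \text{for some }t>n\,\}$$

are open. Each contains all the diameters found in (a), since $\chi(t)=o(t)$, and so each is dense. By Baire's theorem, the irrational points of $\bigcap_n\Lambda_n$ form a dense $G_\delta$ set. Every such point satisfies (d). □

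**Remark.** Theorem 5.2 also shows that the constant in Theorem 4.1(a) must in general depend on $U$. Take $\chi\equiv1$ and a diameter from (d). Each particle then increases its energy by a bounded factor, but by (6) these factors have no common bound.
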